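# On the Strength of Partition Inequalities for the Integer Airplane Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Integer Airplane Problem asks for a cheapest way to fly airplane parts between $n$ sites, when the aircraft have to circulate and only listed combinations of parts and trailers may be loaded. Verweij, Aardal and Kant, who introduced the problem, asked for strong valid inequalities. The usual source of such inequalities is a partition of the sites into at most $p$ classes, where $p=2$ gives the cut inequalities. We determine the worst-case integrality gap, over all lists of admissible loads, that remains when all these inequalities are added. It is $\Theta(\log n/\log p)$ for sites in the Euclidean plane and $\Theta(\log(2n/p))$ for general symmetric costs. For asymmetric costs it is exactly $n-1$ when $p=2$, and $n/p$ up to a factor polylogarithmic in $n$ for every $p$. The lower bounds use instances of polynomial size. They survive any amount of branching on the flow of a commodity over a cut or between two sites.

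## 1 Introduction

In this paper we study how far the linear programming bound for the Integer Airplane Problem (IPA) can be improved. Verweij, Aardal and Kant [VAK97] observe that every cut of the sites induces a covering problem, and their branch and bound algorithm branches on cuts first. They leave the development of strong valid inequalities open. We determine how much can be guaranteed by inequalities derived from a cut or, more generally, from a partition of the sites.

**Problem description.** We use the model of [VAK97]. There is a set $V$ of $n$ sites and a set $K$ of $d$ commodities, namely the plane $k_0$, the part types and the trailer types. A *loading configuration* $\ell$ consists of one plane, some trailers, and parts placed on trailers of the right type. Its characteristic vector is $\chi^\ell\in\mathbb N^K$.

The set $L$ of admissible configurations is arbitrary, except that it contains the *preferred* ones. These are the empty plane and the configurations $\mathrm{pref}_k(m)$, which carry $m$ items of type $k$, on trailers if $k$ is a part. Here $m$ ranges up to the largest multiplicity of $k$ in $L$.

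A *plan* $x\ge0$ gives the number $x_{ij\ell}$ of flights on each arc $(ij\ell)$, that is, from $i$ to $j\ne i$ with configuration $\ell\in L$. For a set $A'$ of arcs put $x(A')=\sum_{(ij\ell)\in A'}\chi^\ell x_{ij\ell}$, with components $x_k(A')$. Let $A(i,j)$ be the set of arcs from $i$ to $j$. The demand matrix $B$ has rows $b_i\in\mathbb Z^K$ that sum to zero, with $b_{ik_0}=0$. The problem is

$$\text{(IPA)}\qquad z^*=\min\Big\{z(x)=\sum c_{ij}x_{ij\ell}\ \Big|\ x(\delta^{\rm out}(i))-x(\delta^{\rm in}(i))=b_i\ \ \forall i\in V,\quad x\ge0\text{ integer}\Big\}.$$

Its linear relaxation is LPA. We allow positive real costs $c_{ij}$. The *excess* of $x$ at $i$ is $b_i-x(\delta^{\rm out}(i))+x(\delta^{\rm in}(i))$. A plan is a *circulation* if $x(\delta^{\rm out}(i))=x(\delta^{\rm in}(i))$ for all $i$.

For a partition $\Pi$ of $V$, let $X(\Pi)$ be the set of solutions of LPA that are integral on all arcs between different classes. For $2\le p\le n$, a *$p$-partition inequality* is a linear inequality that is valid for $X(\Pi)$ for some $\Pi$ with at most $p$ classes. This includes every valid inequality of the integer program obtained by shrinking each class to one site. Since $\operatorname{conv}X(\Pi)$ is a polyhedron [Mey74], the $p$-partition inequalities define

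$$P_p=\bigcap_{|\Pi|\le p}\operatorname{conv}X(\Pi).$$

The *gap* of an instance with $B\neq0$ is $z^*/\min\{z(x)\mid x\in P_p\}$. For LPA itself the corresponding ratio is unbounded already on two sites.

**Results.** The supremum of the gap over all instances with $n$ sites is as follows.

| Costs | Worst-case gap | Theorems |
|---|---|---|
| Euclidean distances in the plane | $\Theta(\log n/\log p)$ | 3.2, 4.4 |
| symmetric | $\Theta(\log(2n/p))$ | 3.3, 4.3 |
| arbitrary, $p=2$ | exactly $n-1$ | 3.4, 4.5 |
| arbitrary, any $p$ | between $\frac{n-1}{p-1}$ and $O(\frac np\log^4n)$ | 3.4, 4.6 |

The first two rows extend to costs within a constant factor of such costs. This covers the assumption $c_{ij}=O(c_{ji})$ of [VAK97]. The upper bounds need only LPA and the inequalities of the shrunken programs.

Call a plan *pair-integral* if all values $x_k(A(i,j))$ are integers. Our lower bounds are witnessed by pair-integral plans in $P_p$. The first two of the three branching rules of [VAK97] split on $x_k(\delta^{\rm out}(S))$ and on $x_k(A(i,j))$, so they never remove such a plan. The lower bounds therefore persist if we start from $P_p$ and apply these two rules arbitrarily often.

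**Related literature.** Cut and partition inequalities are standard in capacitated network design; see Magnanti *et al.* [MMV95], Agarwal [Aga06] and Raack *et al.* [RKOW11]. These papers assess them by facet proofs and by computation. Bodur *et al.* [BDD+18] give worst-case bounds for cuts from aggregated rows of packing and covering programs, a class that does not contain IPA. We know of no published worst-case bound for partition inequalities in IPA.

The closest quantitative results compare cuts with multicommodity flows [LR99] and with packings of Steiner trees [BT14, JS23]. They do not give our lower bounds, since LPA already contains the flow equations and we allow $p>2$. The three networks we use are familiar bad examples: expanders and directed cycles for the cut condition, and grids for approximation by trees [AKPW95].

For symmetric costs and $p=2$, the bound $O(\log n)$ follows from the tree embeddings of Fakcharoenphol *et al.* [FRT04], applied in the manner of Awerbuch and Azar [AA97]. Section 4.2 refines that argument. It uses the random centres of Călinescu *et al.* [CKR04] and, in the plane, radii spread on a logarithmic scale as in [FHRT03].

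In Section 2 we construct the loading configurations behind all our examples. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 lists open questions.

## 2 Constructing Instances of IPA

In Section 2.1 we build an instance from a list of single-commodity requests. In Section 2.2 we show that an integer plan pays for each request separately. In Section 2.3 we show that $P_p$ contains a cheap plan whenever the requests can be packed in every shrunken network. The packing may change with the partition, because most configurations do not reveal which request they serve.

### 2.1 The Loading Configurations

Assume $1\le c_{ij}\le n$. A *request* is a nonzero vector $f\in\mathbb Z^V$ whose entries sum to zero and are at most $n$ in absolute value. Let $\tau(f)$ be the least total cost of a set of ordered pairs of sites that supports a nonnegative flow with net outflows $f$.

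Given requests $f^1,\dots,f^Q$, put $T=\sum_r\tau(f^r)\le Qn^3$. Fix $0<\varepsilon\le1/100$, let $u=\lceil Qn^3/\varepsilon\rceil$, and let $q$ be a prime with $u^2\le q\le2u^2$. Then

$$T\le\varepsilon u,\qquad Qu\le\varepsilon q,\qquad n^3\le\varepsilon q.\tag{1}$$

For each $r\in\{1,\dots,Q\}$ and each of the $q$ lines of slope $r$ in $\mathbb F_q^2$ we form a *kit of $r$*. It consists of the $q$ points of the line and $u$ *private* elements that belong to no other kit. Points and private elements are called *labels*. Their set $\Lambda$ has size $q(q+Qu)\le(1+\varepsilon)q^2$. Kits of the same request are disjoint, and any two kits share at most one label.

Choose one private label in each kit as its *closing* label, and let $\Lambda^\circ$ be the set of all labels that are not closing. Let $I$ be the disjoint union of $\Lambda^\circ$ and $\{1,\dots,Q\}$. Using the unit vectors of $\mathbb R^I$, define

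$$\beta_r=e_r+\sum_{\lambda\in\Lambda^\circ}e_\lambda,\qquad g_\lambda=e_\lambda\quad(\lambda\in\Lambda^\circ).$$

For the closing labels we define $g_\lambda$ by the equations

$$\sum_{\lambda\in H}g_\lambda=\beta_r\qquad\text{for every kit $H$ of $r$}.\tag{2}$$

The $g_\lambda$ are distinct nonzero 0/1 vectors. The vectors $\beta_r$ and $g_\lambda$, $\lambda\in\Lambda^\circ$, form a basis of $\mathbb R^I$.

The part types are $\lceil qT\rceil$ disjoint *copies* of $I$, and each part type has its own trailer type. For $g\in\mathbb Z^I$, let $\hat g$ be the vector of parts that equals $g$ on every copy. We set

$$b_i=\sum_rf^r_i\,\hat\beta_r,$$

with zero demand for trailers and planes. Put $N=Qn^2$ and $W=4dN$. The admissible configurations are:

- the preferred configurations, with multiplicities up to $W$;
- for $\lambda\in\Lambda$ and $1\le m\le2n$, the *mixed* configuration $\ell(\lambda,m)$, which carries $2n$ trailers of every type and the parts $m\hat g_\lambda$.

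The numbers $d$ and $|L|$, the demands and the sizes of the configurations are polynomial in $n$, $Q$ and $1/\varepsilon$.

### 2.2 The Cost of Integer Plans

**Lemma 2.1** $z^*\ge(1-\varepsilon)qT$.

*Proof.* Let $x$ be a feasible integer plan. We may assume $z(x)<qT$, so $x$ has fewer than $qT$ flights. A preferred configuration carries parts of at most one type. Hence in some copy of $I$ all parts are moved by mixed configurations. Flow conservation in this copy reads

$$\sum_{j,\lambda,m}\big(x_{ij\ell(\lambda,m)}-x_{ji\ell(\lambda,m)}\big)\,m\,g_\lambda=\sum_rf^r_i\,\beta_r\qquad\forall i\in V.\tag{3}$$

Let $Y$ be the set of labels that $x$ uses. Call a kit *full* if all its private labels lie in $Y$. By (1), the number $s$ of full kits satisfies $s\le|Y|/u\le\varepsilon q$. In each full kit we can choose $q-s$ points that lie in no other full kit. Number them from $1$ to $q-s$, and let $Y_{rt}$ consist of the points numbered $t$ in the full kits of $r$. The sets $Y_{rt}$ are pairwise disjoint.

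Fix $r$ and $t$. Put $\omega(\lambda)=1$ on $Y_{rt}$. Put $\omega(\lambda)=0$ on all other points and on the private labels in $Y$. The sum of $\omega$ over a full kit is then $1$ if it is a kit of $r$, and $0$ otherwise. Every other kit has a private label outside $Y$. We can therefore choose the remaining values of $\omega$ so that the same rule holds for all kits.

Define a linear function $\psi$ on the basis by $\psi(\beta_r)=1$, $\psi(\beta_{r'})=0$ for $r'\ne r$, and $\psi(g_\lambda)=\omega(\lambda)$ for $\lambda\in\Lambda^\circ$. By (2), $\psi(g_\lambda)=\omega(\lambda)$ holds for the closing labels too.

Applying $\psi$ to (3) shows that the flights with labels in $Y_{rt}$, each weighted by its $m$, form a nonnegative flow with net outflows $f^r$. These flights cost at least $\tau(f^r)$. Summing over $r$ and $t$ gives $z(x)\ge(q-s)T$. □

### 2.3 Fractional Plans

**Definition 2.2** *A rational circulation $w$* serves *a partition $\Pi$ if there is a random integer plan $\xi$, with finitely many outcomes and rational probabilities, such that $\mathbb E\xi\le w$ and in every outcome*

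1. *planes and trailers have zero excess at every site;*
2. *the excess of each part type sums to zero over each class, and is at most $N$ in absolute value at each site.*

**Lemma 2.3** *If $w$ serves every partition with at most $p$ classes, then $P_p$ contains a pair-integral plan of cost at most $z(w)+3\varepsilon q$.*

*Proof.* We can move an amount $a$ of part $k$ from $i$ to $j$ by $a/W$ flights with $\mathrm{pref}_k(W)$ and $a/W$ return flights with the $W$ empty trailers. Call this a *shuttle*. It does not change the excess of planes or trailers. Let $\sigma$ be the circulation with value $N/W$ on every arc whose configuration is $\mathrm{pref}_k(W)$ for some $k\ne k_0$.

Given $\Pi$ and $\xi$, remove the excess of $\xi$ by direct shuttles from sites with a surplus to sites with a deficit in the same class. These shuttles form a plan that is at most $\sigma$, and adding it to $\xi$ gives a member of $X(\Pi)$. Taking expectations yields a rational $x^\Pi\in\operatorname{conv}X(\Pi)$ with $x^\Pi\le w+\sigma$.

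Since $|b_{ik}|\le N$, shuttles alone give a rational solution $x^\circ\le\sigma$ of LPA. The plan $x=w+\sigma+x^\circ$ is feasible for LPA, and $x\ge x^\Pi$ for all $\Pi$ with at most $p$ classes.

Next we make $x$ pair-integral, treating first the parts, then the trailers, and then the plane. The values $x_k(A(i,j))$ form a flow with integer net outflows. By the integrality of network flows, they can be rounded up or down without changing the net outflows. After adding $1$ on every ordered pair, we have an integer flow that exceeds the original one by a circulation $\gamma$ with $0\le\gamma_{ij}\le2$.

Add $\gamma_{ij}/W$ flights with $\mathrm{pref}_k(W)$ from $i$ to $j$, or $\gamma_{ij}$ empty flights if $k=k_0$. This keeps $x$ feasible and does not affect the commodities treated earlier. In total, $x-w$ has at most $2dN/W+2d/W+2\le3$ flights on each ordered pair. By (1) it costs at most $3n^3\le3\varepsilon q$.

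Finally, $x-x^\Pi$ is a rational circulation, so $M(x-x^\Pi)$ is integral for some positive integer $M$. The set $X(\Pi)$ is closed under adding integer circulations. Hence $x^\Pi+M(x-x^\Pi)\in\operatorname{conv}X(\Pi)$, and by convexity $x\in\operatorname{conv}X(\Pi)$. □

For a graph $G=(V,E)$, let $G/\Pi$ be the multigraph obtained by shrinking each class. An edge set *connects* $S\subseteq V$ in $G/\Pi$ if it joins all classes that meet $S$ into one component.

**Lemma 2.4** *Let the costs be a metric with $1\le c_{ij}\le n$, and let $G=(V,E)$ be a graph whose edges have cost $1$. Let $V_1,\dots,V_Q$ be sets of at least two sites, where the sites of $V_r$ have pairwise distance at least $D_r$. Suppose that for every $\Pi$ with at most $p$ classes there are sets $F_1,\dots,F_Q\subseteq E$ such that $F_r$ connects $V_r$ in $G/\Pi$ and each edge lies in at most $\kappa$ of them. Then an instance with these costs, of size polynomial in $n$ and $Q$, has a pair-integral $x\in P_p$ with*

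$$\frac{z^*}{z(x)}\ge\frac{\sum_rD_r|V_r|}{10\,\kappa|E|}.$$

*Proof.* Let $f^r$ be $1-|V_r|$ at one site of $V_r$, $1$ at its other sites, and $0$ elsewhere. The support of a flow for $f^r$ connects $V_r$, and doubling it gives a tour through $V_r$. Hence $\tau(f^r)\ge D_r|V_r|/2$.

Let $w$ have value $\kappa/(qn)$ for every mixed configuration in both directions of every edge. This is a circulation, and

$$z(w)=2|E|\cdot2n|\Lambda|\cdot\frac{\kappa}{qn}\le4(1+\varepsilon)\kappa|E|q.$$

We show that $w$ serves $\Pi$. A tree of $G/\Pi$ inside $F_r$ carries an integer flow, with values at most $n$, whose net outflow from each class is the sum of $f^r$ over that class. Choose a kit $H_r$ of $r$ uniformly at random. For every edge on which this flow sends $h\ge1$ units from $i$ to $j$, and every $\lambda\in H_r$, choose $m\in\{1,\dots,n\}$ uniformly. Fly $\ell(\lambda,m+h)$ from $i$ to $j$ and $\ell(\lambda,m)$ back.

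Planes and trailers are balanced. By (2), the net transport over the edge is $h\hat\beta_r$. So the excess sums to zero over each class, and its entries are at most $Q(n+n(n-1))=N$ in absolute value. A given arc is used for request $r$ at most once, with probability at most $1/(qn)$, and only if its edge lies in $F_r$. Thus $\mathbb E\xi\le w$.

Lemmas 2.1 and 2.3 with $\varepsilon=1/100$ now give $z^*/z(x)\ge T/(5\kappa|E|)$. □

## 3 Lower Bounds on the Gap

We apply the construction to a grid in Section 3.1, to an expander in Section 3.2, and to a directed cycle in Section 3.3. An optimal integer plan always witnesses the ratio $1$, so the first two bounds need a proof only when they exceed a constant.

### 3.1 Sites in the Plane

Let $m=\lfloor\sqrt n\rfloor$ and let $G$ be the grid graph on $\{0,\dots,m-1\}^2$. The other $n-m^2$ sites are isolated vertices, placed at further points of $\{0,\dots,m\}^2$. Costs are Euclidean distances.

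Put $s_t=(4p)^t$, and let $h$ be the largest integer with $s_h^2\le m$. We may assume $h\ge1$. For each *level* $t\in\{1,\dots,h\}$ and residues $a,b$ modulo $s_t$, let $V(t,a,b)$ be the set of grid points congruent to $(a,b)$. We give this set the weight $1/s_t$. When each set uses some edges, the *load* of an edge is the total weight of the sets that use it.

**Lemma 3.1** *For every $\Pi$ with at most $p$ classes, all sets $V(t,a,b)$ can be connected in $G/\Pi$ with load at most $3$ on every edge.*

*Proof.* The *mesh* of $V(t,a,b)$ consists of the edges of all grid rows and columns that meet this set. Each set will use at most $p-1$ edges, all from its mesh. An edge lies in $s_t$ meshes of level $t$, so one level adds at most $1$ to its load.

We treat the levels in increasing order. Let $E_t$ be the set of edges with load at least $1$ after level $t$, so that $\emptyset=E_0\subseteq E_1\subseteq\cdots$. Level $t$ has total weight $s_t$, and hence

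$$|E_t|\le p(s_1+\dots+s_t)\le2ps_t.\tag{4}$$

For a set of level $t$, let $t'<t$ be the largest index such that its mesh minus $E_{t'}$ connects it in $G/\Pi$. The index $0$ qualifies. The set uses a minimal connecting subset of its mesh minus $E_{t'}$. This is a forest of $G/\Pi$, so it has at most $p-1$ edges.

Consider an edge $e$, say a horizontal one, whose load first reaches $1$ at level $t_0$. After that level its load is less than $2$. Suppose that $V(t,a,b)$ with $t>t_0$ uses $e$. Then its index $t'$ is less than $t_0$, so its mesh minus $E_{t_0}$ fails to connect it.

The mesh has at least $\lfloor m/s_t\rfloor\ge s_t>|E_{t_0}|$ rows, so one of its rows avoids $E_{t_0}$. This row and the columns of the mesh connect the set. Therefore one of these columns contains an edge of $E_{t_0}$. This leaves at most $|E_{t_0}|$ values for $a$, while $b$ is determined by $e$. By (4), level $t$ adds at most

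$$\frac{|E_{t_0}|}{s_t}\le2p\,(4p)^{t_0-t}\le2^{t_0-t}$$

to the load of $e$. These amounts sum to at most $1$. □

**Theorem 3.2** *For $2\le p\le n$ there is an instance of size polynomial in $n$, with $n$ sites in the Euclidean plane, that has a pair-integral $x\in P_p$ with $z^*/z(x)=\Omega(\log n/\log p)$.*

*Proof.* List each set of level $t$ exactly $s_h/s_t$ times, with $D_r=s_t$. Every set has at least two sites, $Q\le2s_h^2\le2m$, and $\sum_rD_r|V_r|=hs_hm^2$. By Lemma 3.1 we may take $\kappa=3s_h$ in Lemma 2.4. Since $|E|\le2m^2$, the ratio is at least $h/60$, where $h=\lfloor\log m/(2\log4p)\rfloor$. □

### 3.2 Symmetric Costs

**Theorem 3.3** *For $2\le p\le n$ there is an instance of size polynomial in $n$, with $n$ sites and metric costs, that has a pair-integral $x\in P_p$ with $z^*/z(x)=\Omega(\log(2n/p))$.*

*Proof.* For an absolute constant $\Delta$ and every $n$, there is a graph $G$ on $n$ vertices with degrees at most $\Delta$ in which at least $|S|$ edges leave each set $S$ with $|S|\le n/2$ [Bol88]. Let the costs be the distances in $G$.

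Put $D=\lfloor\log_\Delta(n/(2p))\rfloor$, and assume $D\ge1$. Colour the sites greedily with at most $\Delta^D\le n/(2p)$ colours, so that sites of equal colour have distance at least $D$. Let $V_1,\dots,V_Q$ be the colour classes with at least two sites. They cover at least $n/2$ sites.

Given $\Pi$, we peel off forests as in [NI92]. Let $M_r$ be a maximal forest of $G/\Pi$ that avoids $M_1,\dots,M_{r-1}$. These $Q$ forests have fewer than $n/2$ edges in total. Delete them from $G$. If every remaining component had at most $n/2$ sites, expansion would force at least $n/2$ deleted edges. So there is a component $S$ with more than $n/2$ sites.

By maximality, every $M_r$ connects the ends of every undeleted edge in $G/\Pi$, and so it connects $S$. By expansion and Menger's theorem, $G$ has edge-disjoint paths into $S$, one from each site outside $S$. Let $F_r$ consist of $M_r$ and the paths that start in $V_r$. Lemma 2.4 applies with $\kappa=2$ and gives the ratio $D/(20\Delta)$. □

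### 3.3 Asymmetric Costs

**Theorem 3.4** *For $2\le p\le n$ and $0<\varepsilon\le1/100$ there is an instance with $n$ sites, of size polynomial in $n$ and $1/\varepsilon$, that has a pair-integral $x\in P_p$ with*

$$\frac{z^*}{z(x)}\ge(1-5\varepsilon)\,\frac{n-1}{p-1}.$$

*Proof.* Let $V=\{1,\dots,n\}$, with indices taken modulo $n$, and let $c_{ij}=(j-i)\bmod n$. Request $r$ sends one unit from $r+1$ to $r$. Then $Q=n$ and $T=n(n-1)$.

Let $w$ have value $(p-1)/q$ for every configuration $\ell(\lambda,1)$ on every *step* $(i,i+1)$. This circulation costs at most $(1+\varepsilon)n(p-1)q$.

Given $\Pi$, the $n$ steps form an Eulerian directed multigraph on the classes. Decompose it into simple cycles, counting loops as cycles. Choose a uniformly random kit $H_r$ for each $r$. To *fly a kit* on a step means to fly $\ell(\lambda,1)$ once for each of its labels. On each step of a cycle of length $h\le p$, fly $H_r$ for every other step $(r,r+1)$ of that cycle. In addition, fly $H_1$ there $p-h$ times.

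Every step carries exactly $p-1$ kits. Hence planes and trailers are balanced, $\mathbb E\xi\le w$, and no excess exceeds $2p\le N$ in absolute value. By (2), the flights for request $r$ take $\hat\beta_r$ along its cycle from the class of $r+1$ to the class of $r$. The additional flights have zero net outflow from every class.

So $w$ serves $\Pi$, and Lemmas 2.1 and 2.3 give the result. □

## 4 Upper Bounds on the Gap

In Section 4.1 we show how to assemble an integer plan from solutions for several partitions. We choose the partitions for symmetric costs in Section 4.2, and for asymmetric costs in Section 4.3.

Throughout, fix $x\in P_p$ and let $y_{ij}=x_{k_0}(A(i,j))$. The plane flow $y$ is a circulation of cost $z(x)$. Let $\rho(i,j)\le c_{ij}$ be the length of a shortest path from $i$ to $j$.

### 4.1 Combining Partitions

For a map $\varphi:V\to V$, let $\varphi B$ be the demand matrix whose row $a$ is $\sum_{\varphi(i)=a}b_i$. A *decomposition* is a list of maps $\varphi_m$, each with at most $p$ values, such that $\sum_m\varphi_mB=B$. Its *stretch* is

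$$\operatorname{str}(i,j)=\sum_m\rho(\varphi_m(i),\varphi_m(j)).$$

**Lemma 4.1** *Every decomposition satisfies $z^*\le\sum_{i,j}y_{ij}\operatorname{str}(i,j)$.*

*Proof.* Let $\varphi$ be one of the maps, and let $\Pi$ be the partition into its fibres. Since $x\in\operatorname{conv}X(\Pi)$, some $x'\in X(\Pi)$ satisfies

$$\sum x'_{ij\ell}\,\rho(\varphi(i),\varphi(j))\le\sum y_{ij}\,\rho(\varphi(i),\varphi(j)).$$

Discard the flights of $x'$ inside classes. Replace each other flight $(ij\ell)$ by flights with configuration $\ell$ along a shortest path from $\varphi(i)$ to $\varphi(j)$. The result is an integer plan for $\varphi B$. Add these plans over all maps. □

The rows of $B$ sum to zero. Hence, if $\varphi$ equals $a$ outside a set $S$, then $\varphi B$ is the demand for *moving* $b_i$ from $\varphi(i)$ to $a$ for all $i\in S$. Maps with at most $p$ values that move every $b_i$ step by step from $i$ to a common site therefore form a decomposition. The routes may also end at up to $p$ different sites, provided we add the map that sends each site to the end of its route.

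### 4.2 Symmetric and Planar Costs

Let the costs be symmetric, and scale them so that distinct sites have distance at least $1$. Order the sites uniformly at random. The *$R$-centre* of $i$ is the first site in this order within distance $R$ of $i$.

For a fixed pair $i\ne j$, list the sites as $v_1,\dots,v_n$ by nondecreasing distance to $\{i,j\}$. Let $I_s$ be the interval between $\rho(v_s,i)$ and $\rho(v_s,j)$. Its length is at most $\rho(i,j)$. The following observation is from [CKR04].

**Lemma 4.2** *If $i$ and $j$ have different $R$-centres, then for some $s$ we have $R\in I_s$, and $v_s$ comes first among $v_1,\dots,v_s$ in the random order.*

*Proof.* Take for $v_s$ the first site in the order within distance $R$ of $\{i,j\}$. If it were within distance $R$ of both sites, it would be the centre of both. □

**Theorem 4.3** *For symmetric costs the gap is $O(\log(2n/p))$.*

*Proof.* Let $U$ consist of the first $p$ sites in the order. Choose $\theta\in[1/2,1)$ uniformly and independently. Let $a_t(i)$ be the $\theta2^t$-centre of $i$, so that $a_0(i)=i$. Let $J(i)$ be the first $t\ge0$ with $\rho(a_t(i),U)\le3\cdot2^t$. Let $\varphi(i)$ be the site of $U$ nearest to $a_{J(i)}(i)$, with a fixed rule for ties. Then

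$$\rho(i,\varphi(i))\le4\cdot2^{J(i)},\qquad\rho(i,U)>2^t\quad\text{for }1\le t\le J(i).\tag{5}$$

The route of $i$ is $a_0(i),\dots,a_{J(i)}(i),\varphi(i)$. Its step $t$, which starts at $a_t(i)$, has length at most $3\cdot2^t$. For each $t$ and each pair $(a,a')$, take the map that equals $a$ on the sites whose step $t$ is $(a,a')$, and $a'$ elsewhere. These maps and $\varphi$ form a decomposition. The stretch of $i,j$ is $\rho(\varphi(i),\varphi(j))$ plus the length of the steps that the two routes do not share.

Suppose $J(i)\le J(j)$, and let $t^*$ be the largest $t\le J(i)$ with $a_t(i)\ne a_t(j)$. If $t^*<J(i)$, the routes coincide after step $t^*$. If $t^*=J(i)$, then (5) gives $2^{J(j)}\le\rho(i,j)+4\cdot2^{t^*}$. In both cases

$$\operatorname{str}(i,j)=O\big(\rho(i,j)+2^{t^*}\big).$$

If $t^*\ge1$, then by (5) no site of $U$ is within distance $2^{t^*}$ of $\{i,j\}$. The index $s$ given by Lemma 4.2 then also satisfies $v_1,\dots,v_s\notin U$. For fixed $s$, the probability that these sites avoid $U$ and that $v_s$ comes first among them is at most $(1-p/n)^s/s$. Moreover $\sum_t2^t\Pr[\theta2^t\in I_s]\le2\rho(i,j)$. Hence

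$$\mathbb E\,2^{t^*}\le1+2\rho(i,j)\sum_{s\ge1}\frac{(1-p/n)^s}{s}\le\rho(i,j)\Big(1+2\ln\frac np\Big).$$

Take expectations in Lemma 4.1. □

**Theorem 4.4** *For Euclidean distances in the plane the gap is $O(\log n/\log p)$.*

*Proof.* By Theorem 4.3 we may assume $p\ge400$. Put $\Gamma=\sqrt p/10\ge2$. Choose $\theta\in(0,1]$ uniformly and independently of the order, and let $R_t=\Gamma^{t-\theta}$.

Let $N_t$ be a maximal set of sites with pairwise distances greater than $R_t$. Let $a_t(i)$ be the site of $N_t$ nearest to the $R_t$-centre of $i$, with a fixed rule for ties. Then $a_0(i)=i$ and $\rho(i,a_t(i))\le2R_t$, so $\rho(a_{t-1}(i),a_t(i))\le3R_t$. We stop when $R_t$ exceeds the diameter, since $a_t$ is then constant.

For $t\ge1$ and $a\in N_t$, take the map that sends $i$ to $a_{t-1}(i)$ if $a_t(i)=a$, and to $a$ otherwise. Its values other than $a$ lie in $N_{t-1}$, within distance $3R_t$ of $a$. Comparing areas of discs shows that it has at most $(6\Gamma+1)^2+1\le p$ values. So these maps form a decomposition.

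Fix $i\ne j$ and write $\rho=\rho(i,j)$. If $a_t(i)\ne a_t(j)$, level $t$ contributes at most $6R_t$ to the stretch. Otherwise it contributes $\rho(a_{t-1}(i),a_{t-1}(j))\le\min(6R_t,\ \rho+4R_{t-1})$. We bound the contributions of this second kind as follows:

- those with $R_t\le\rho$ sum to at most $12\rho$;
- one with $R_{t-1}\ge\rho$ is at most $5R_{t-1}$, and vanishes if $a_{t-1}(i)=a_{t-1}(j)$;
- at most one level remains, and it contributes at most $5\rho$.

Therefore

$$\operatorname{str}(i,j)\le17\rho+11\sum_{t:\,a_t(i)\ne a_t(j)}R_t.$$

For every $t$ in this sum, $i$ and $j$ have different $R_t$-centres. The radius $R_t$ has density $1/(R\ln\Gamma)$ on $[\Gamma^{t-1},\Gamma^t)$. Hence the expected sum of the radii that fall in $I_s$ is at most $\rho/\ln\Gamma$. By Lemma 4.2,

$$\mathbb E\operatorname{str}(i,j)\le17\rho+\frac{11\rho}{\ln\Gamma}\sum_{s=1}^n\frac1s.$$

Take expectations in Lemma 4.1. □

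### 4.3 Asymmetric Costs

Let $y(S)$ be the plane flow leaving $S\subseteq V$. It equals the plane flow entering $S$. Thus $2y(S)$ is the cut function of the undirected graph $G_y$ with capacities $y_{ij}+y_{ji}$.

**Theorem 4.5** *For arbitrary costs and $p=2$ the gap is at most $n-1$.*

*Proof.* Take a Gomory–Hu tree of $G_y$ [GH61]. For each tree edge $\{a,a'\}$, the side $S$ containing $a$ is a minimum cut between $a$ and $a'$. Take the map that equals $a$ on $S$ and $a'$ elsewhere. These $n-1$ maps move every $b_i$ along the tree to a common root, so they form a decomposition.

The map for $\{a,a'\}$ contributes $y(S)(\rho(a,a')+\rho(a',a))$ to the bound of Lemma 4.1. By the max-flow min-cut theorem there is a flow $f\le y$ of value $y(S)$ from $a$ to $a'$. Since $y$ is a circulation, $y-f$ is a flow of the same value from $a'$ to $a$. The contribution is therefore at most the cost of $y$, which is $z(x)$. □

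For larger $p$ we use two known results.

- **Räcke [Räc02].** For every connected undirected capacitated graph on $V$ there is a tree with leaf set $V$ with the following property. Give each tree edge the capacity of the cut of $V$ that it induces. Then all multicommodity demands that can be routed in the tree can be routed in the graph with congestion $O(\log^3n)$.
- **Leighton and Rao [LR99].** Consider a directed capacitated graph with node weights $\mu\ge0$, in which the capacity leaving each set $S$ is at least $\alpha\,\mu(S)\mu(V\setminus S)$. Then the demands $\alpha\mu_i\mu_j$, for all ordered pairs, can be routed simultaneously with congestion $O(\log n)$.

**Theorem 4.6** *For arbitrary costs the gap is $O((n/p)\log^4n)$.*

*Proof.* Since $P_p\subseteq P_2$, we may assume $p\ge4$. Increasing all $y_{ij}$ by the same arbitrarily small amount keeps Lemma 4.1 valid, so we may assume that $G_y$ is connected. Take Räcke's tree for $G_y$.

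We first assign a site $a_v$ to every inner node $v$. Let $\mu^v_i$ be the sum of $y_{ij}$ over those $j$ whose tree path from $i$ passes through $v$. Consider the demands $\mu^v_i\mu^v_j/\mu^v(V)$ on ordered pairs. If $S$ is the side of a tree edge away from $v$, then $\mu^v(S)\le y(S)$, so the demand across this edge is at most $2y(S)$. The demands can thus be routed in the tree, and Räcke's theorem implies

$$\mu^v(S)\,\mu^v(V\setminus S)/\mu^v(V)\le O(\log^3n)\,y(S)\qquad\forall S\subseteq V.$$

By the theorem of Leighton and Rao, they can be routed in the directed capacities $y$ with congestion $O(\log^4n)$. This routing costs $O(\log^4n)z(x)$. Averaging over the sites with weights $\mu^v$, we find a site $a_v$ with

$$\sum_i\mu^v_i\big(\rho(i,a_v)+\rho(a_v,i)\big)\le O(\log^4n)\,z(x).\tag{6}$$

Next we cut the tree into pieces. Root it at an inner node. Repeatedly mark a lowest node with more than $p-2$ remaining sites below it, and set its subtree aside. Then mark all lowest common ancestors of marked nodes. At most $2n/(p-1)$ nodes are marked. Subdivide every edge between two marked nodes. Each component $Z$ of the tree minus the marked nodes has at most $p-2$ sites and at most two marked neighbours.

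Put $\varphi_Z(i)=i$ for $i\in Z$. For $i\notin Z$ put $\varphi_Z(i)=a_v$, where $v$ is the first marked node on the path from $Z$ to $i$. Each map has at most $p$ values. In $\sum_Z\varphi_ZB$, every $b_i$ is placed once at $i$. For each marked $v$, it is also placed $\deg(v)-1$ times at $a_v$. These further terms cancel because $\sum_ib_i=0$, so the maps form a decomposition.

The stretch of $i,j$ is the length of the walk from $i$ to $j$ through the sites $a_v$ of the marked nodes $v$ on their tree path. By the triangle inequality it is at most

$$\rho(i,j)+\sum_v\big(\rho(i,a_v)+\rho(a_v,i)\big),$$

where the sum is over those nodes. Lemma 4.1 and (6) complete the proof. □

## 5 Concluding Remarks

To guarantee a constant gap, partitions with $n^{\Omega(1)}$ classes are necessary and sufficient in the plane. For general symmetric costs, $\Omega(n)$ classes are necessary and sufficient. For six sites, as in the data of [VAK97], the cut inequalities guarantee a factor of exactly $5$ over all costs and loading restrictions.

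These are worst-case statements, and the gaps observed in [VAK97] are far smaller. In our examples the demands are small compared with the capacity of a preferred configuration. Moreover $L$ is not closed under removing parts, as the model permits. We do not know whether the same lower bounds hold for instances of polynomial size in which $L$ is closed in this way. The polylogarithmic factor between Theorems 3.4 and 4.6 also remains open.
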